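\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\expc}{expc}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Cube-Root Threshold for High-Gain Adaptive Controllers on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive controller $u=-ky$, $k^\Delta=\|y\|^2$ is known to give a convergent gain and a square integrable output for minimum-phase plants with $CB+(CB)^T>0$, provided every gap of the time scale is shorter than a certain multiple of $1/k$. We replace this pointwise bound by an averaged one. For minimum-phase plants with $\spec(CB)$ in the open right half plane, on deterministic or random time scales with an exponential tail bound, it suffices that certain scalar time scale exponentials have conditional moments of order $1/3$ uniformly below one. This threshold is sharp. If the normalized sampling steps are independent, identically distributed and nonconstant, and one of the moments exceeds one, then the gain escapes in finite time with probability tending to one as the initial gain grows. This converse holds for almost every initial state of a generic plant whose order exceeds twice the number of inputs. We also show that the output need not tend to zero under the earlier hypotheses, which answers a question of Gravagne, Davis and DaCunha, and that the whole state does tend to zero under an additional, sharp, Nyquist-type bound.
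\end{abstract}

\section{Introduction}

A high-gain adaptive controller regulates an unknown minimum-phase plant by raising a scalar gain for as long as the output persists \cite{WB}. When the output is sampled, a large gain is itself destabilizing, and Owens \cite{Owens} and Ilchmann and Townley \cite{IT} therefore shorten the sampling period as the gain grows. Gravagne, Davis and DaCunha \cite{GDD} placed the continuous and sampled controllers in one framework. Their main result, Theorem 5.3, gives a convergent gain and a square integrable output on any time scale whose graininess stays below an explicit multiple of $1/k$. They ask whether the output tends to zero, and they suggest that longer gaps might sometimes be tolerated. Other sampled designs, such as period adaptation \cite{IKL} and sampled funnel control (see \cite{BIR}), also work by making each sampling interval short.

This paper has three aims. First, we prove the conclusion of \cite[Theorem 5.3]{GDD}, for the same controller, under a cube-root moment condition and a tail bound. These allow the product of gain and graininess to be unbounded. Second, we prove a converse for independent, nonconstant sampling steps and generic plants of order $n>2m$, where $m$ is the number of inputs. Both results hold for the update laws $k^\Delta=k^a\|y\|^2$, $0\le a\le1$, with the exponent $2/(6-a)$ in place of $1/3$. Thus the threshold depends on the adaptation law and cannot be found by freezing the gain. Third, we answer the convergence question negatively, and we give two conditions under which the state tends to zero, between the samples as well.

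\section{Background}

The plant is subject to two standing assumptions.

\begin{description}
\item[(A1)] The system
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x_0,
\end{equation}
with $A\in\R^{n\times n}$ and $B,C^T\in\R^{n\times m}$, is minimum phase:
$$
\det\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}\neq0\qquad\text{whenever }\operatorname{Re}\lambda\ge0.
$$
\item[(A2)] Every eigenvalue of $G:=CB$ has positive real part.
\end{description}

Ilchmann and Townley \cite{IT} treat this class with the sampling period $1/(k\log k)$. They obtain convergence of the state when the limiting period satisfies a nonresonance condition. In \cite{GDD}, (A2) is strengthened to $G+G^T>0$, and the graininess $\mu$ must satisfy
\begin{equation}\label{old}
\mu(t)k(t)\le\frac{\lambda_{\min}(G+G^T)}{\lambda_{\max}(G^TG)}-\epsilon_1,\qquad \epsilon_1>0 .
\end{equation}

Averaged conditions are familiar for linear equations. The criterion of P\"otzsche, Siegmund and Wirth \cite{PSW} for $w^\Delta=\lambda w$ involves the mean of $\log|1+\mu\lambda|$. We will see that such a logarithmic condition does not suffice here. A random affine recursion that contracts on average can still have rare large bursts, whose size is governed by a fractional moment \cite{Kesten}. That such bursts can dominate a weakly coupled second variable is the phenomenon of Derrida and Hilhorst \cite{DH,GGG}. These works motivate our use of fractional moments, although we need none of their results.

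We use the standard coordinates $x=(y,z)$ given by $\R^n=\im B\oplus\ker C$:
\begin{equation}\label{normal}
\dot y=A_{11}y+A_{12}z+Gu,\qquad \dot z=A_{21}y+A_{22}z.
\end{equation}
By (A1), $A_{22}$ is Hurwitz. We choose the basis of $\ker C$ so that $\|e^{tA_{22}}\|\le e^{-\alpha t}$ for $t\ge0$, with $\alpha>0$. As in singular perturbation theory \cite{KKO}, we measure the output from its quasi-steady state by setting
$$
w:=y-k^{-1}Dz,\qquad D:=G^{-1}A_{12}.
$$

\section{A Time Scale Model}

Let $\T$ be a time scale with $\min\T=0$; see \cite{BP} for the calculus. For real $t\ge0$ let $\underline t$ be the last point of $\T$ in $[0,t]$. Fix $a\in[0,1]$. The controller is
\begin{equation}\label{law}
u(t)=-k(\underline t)y(\underline t),\qquad k^\Delta=k^a\|y\|^2,\qquad k(0)=k_0>0.
\end{equation}
The law of \cite{GDD} is the case $a=0$. On $\T$ the state obeys
$$
x^\Delta=\expc(\mu A)(A-kBC)x,\qquad \expc(X):=\sum_{i\ge0}\frac{X^i}{(i+1)!}.
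$$
We put
$$
q:=1-\frac a2\in\Big[\frac12,1\Big],\qquad
\kappa:=\frac1{2+q}=\frac2{6-a}\in\Big[\frac13,\frac25\Big].
$$

The time scale may be random and may depend on the solution. We suppose that it is a union of compact \emph{blocks} $\T\cap[t_j,t_{j+1}]$, where $0=t_0<t_1<\cdots$ are points of $\T$. The time scale and the solution up to $t_j$ are measurable with respect to the $j$th member of a filtration $(\mathcal F_j)$, and $\E_j$ denotes expectation given $\mathcal F_j$. A block may contain intervals, isolated points or Cantor sets. We do not assume that $t_\infty:=\lim t_j$ is infinite. Write $x_j=x(t_j)$, and similarly for the other variables, and set
$$
\eps_j:=1/k_j,\qquad d_j:=\eps_j-\eps_{j+1},\qquad h_j:=t_{j+1}-t_j,\qquad
L_j:=\int_{t_j}^{t_{j+1}}k\,\Delta t .
$$
For $\lambda\in\mathbb C$ the multiplier of a block is the time scale exponential
$$
\varphi_j(\lambda):=e_{-\lambda k}(t_{j+1},t_j)
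=\exp\Big(-\lambda\int_{\T\cap[t_j,t_{j+1}]}k\,dt\Big)
\prod_{t\in\T\cap[t_j,t_{j+1})}\big(1-\lambda\mu(t)k(t)\big).
$$
Equations on $\T$ are only solved forward, so regressivity is not needed. We measure the size of a block by $\Lambda_j:=\varphi_j(-1)$. Then
\begin{equation}\label{sizes}
1+L_j\le\Lambda_j\le e^{L_j},\qquad \eps_{j+1}L_j\le h_j\le\eps_jL_j,\qquad
\varphi_j(-\Gamma)\le\Lambda_j^\Gamma\quad(\Gamma\ge1),
\end{equation}
the last by Bernoulli's inequality. Our tail bound is the following.

\begin{description}
\item[(A3)] There are constants $c_0,\Gamma_0>0$ with $\E_j\exp(c_0\Lambda_j)\le\Gamma_0$ for all $j$.
\end{description}

\begin{definition}
\emph{Independent sampling} means that $\T=\{t_j\}$ and $h_j=\theta_j/k_j$, where the $\theta_j$ are independent copies of a random variable $\theta>0$ with $\E e^{c\theta}<\infty$ for some $c>0$.
\end{definition}

For independent sampling, $\varphi_j(\lambda)=1-\theta_j\lambda$ and $\Lambda_j=1+\theta_j$, so (A3) holds.

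\section{Stability Preliminaries}

We first recall two results from martingale theory.

\begin{theorem}\label{mart}
The following hold almost surely.
\begin{enumerate}
\item[\textup{(i)}] \textup{(Robbins and Siegmund \cite{RS})} Let $V_j,b_j,U_j\ge0$ be $\mathcal F_j$-measurable, with $\E_jV_{j+1}\le(1+b_j)V_j-U_j$. If $\sum b_j<\infty$, then $V_j$ converges and $\sum U_j<\infty$.
\item[\textup{(ii)}] \textup{(Conditional Borel--Cantelli lemma \cite{HH})} Let $X_j\ge0$ be $\mathcal F_{j+1}$-measurable. If $\sum\E_jX_j<\infty$, then $\sum X_j<\infty$. The converse holds when the $X_j$ are uniformly bounded.
\end{enumerate}
\end{theorem}

Below, $c$ and $\Gamma$ are positive deterministic constants that may change from line to line, and $X\lesssim Y$ means $X\le\Gamma Y$. The symbol $M_j$ stands for any quantity of the form
$$
M_j=\Gamma\Lambda_j^\Gamma\exp(\Gamma\eps_j\Lambda_j),\qquad\Gamma\ge1.
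$$
Products and positive powers of such quantities are bounded by another one. By (A3), any fixed conditional moment of $M_j$ is bounded by a constant once $k_j$ is large enough. Let $\Phi(t,r)$ be the transition matrix of $v^\Delta=-kGv$, and let $\Phi_j:=\Phi(t_{j+1},t_j)$.

\begin{lemma}\label{block}
Assume \textup{(A1)}, \textup{(A2)} and $k_j\ge1$. For all real $t\in[t_j,t_{j+1}]$,
\begin{align}
\|y(t)\|&\le M_j(\|w_j\|+\eps_j\|z_j\|),\qquad \|z(t)-z_j\|\le M_j\eps_j\|x_j\|,\label{by}\\
\|z_{j+1}-e^{h_jA_{22}}z_j\|&\le M_j(\eps_j\|w_j\|+\eps_j^2\|z_j\|),\label{bz}\\
\|w_{j+1}-\Phi_jw_j\|&\le M_j\big(\eps_j\|w_j\|+(\eps_j^2+d_j)\|z_j\|\big).\label{bw}
\end{align}
\end{lemma}

\begin{proof}
By variation of constants, $\phi(t):=e^{-\|A\|(t-t_j)}\|x(t)\|$ satisfies
$$
\phi(t)\le\|x_j\|+\Gamma\int_{t_j}^tk(\underline r)\phi(\underline r)\,dr .
$$
Gronwall's inequality on $\T$ and \eqref{sizes} give $\|x(t)\|\le M_j\|x_j\|$, first on the block and then, by the same display, in its gaps. The second bound in \eqref{by} follows by integrating $\dot z$. Likewise $\|\Phi(t,r)\|\le\Lambda_j^\Gamma$ within the block.

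On the block,
$$
y^\Delta=-kGy+A_{12}z_j+f,
$$
where $f(t)$ is the mean of $A_{11}y+A_{12}(z-z_j)$ over $[t,t+\mu(t)]$, or its value at $t$ if $\mu(t)=0$. Since $\|A_{12}z_j+f\|\le M_j\|x_j\|$, variation of constants gives $\|y(t)\|\le M_j(\|y_j\|+\eps_j\|x_j\|)$ on the block. This extends to the gaps by integrating \eqref{normal}, because $\mu k\le\Lambda_j$. Thus \eqref{by} holds. Inserting it in the second equation of \eqref{normal} proves \eqref{bz}.

By \eqref{by} we now have $\|f\|\le M_j(\|w_j\|+\eps_j\|z_j\|)$. The function $v:=y-k^{-1}Dz_j$ satisfies
$$
v^\Delta=-kGv+f-(1/k)^\Delta Dz_j,\qquad v(t_j)=w_j,
$$
and the integral of $|(1/k)^\Delta|$ over the block is $d_j$. Hence $\|v(t_{j+1})-\Phi_jw_j\|$ obeys the bound in \eqref{bw}. So does $w_{j+1}-v(t_{j+1})=-\eps_{j+1}D(z_{j+1}-z_j)$.
\end{proof}

For each $\eta\in(0,1)$, rescaling a Jordan basis gives complex coordinates $w^{(1)},\dots,w^{(m)}$ in which $G$ differs from $\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ by at most $\eta$ in norm. We call these \emph{$\eta$-coordinates}. For $0<s\le1$ we put $[w]_s:=\sum_i|w^{(i)}|^s$. This function is subadditive and comparable to $\|w\|^s$.

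The condition that replaces \eqref{old} is that, for some constant $\rho<1$,
\begin{equation}\label{moment}
\E_j|\varphi_j(\lambda)|^\kappa\le\rho\qquad\text{for all $j$ and all }\lambda\in\spec G.
\end{equation}

\begin{lemma}\label{fast}
Assume \textup{(A3)} and \eqref{moment}. Then $\E_j\min(L_j,1)\ge c$. Moreover, there are $s\in(\kappa,\frac12)$, $\rho_1<1$ and $\eta$-coordinates such that $\E_j[\Phi_jw_j]_s\le\rho_1[w_j]_s$ for all $j$.
\end{lemma}

\begin{proof}
Since $|\varphi_j(\lambda)-1|\le e^{|\lambda|L_j}-1$, we have $|\varphi_j(\lambda)|^\kappa\ge1-\Gamma\min(L_j,1)$. This gives the first claim.

By (A3), $\E_j|\varphi_j(\lambda)|\le\Gamma$. H\"older's inequality between the exponents $\kappa$ and $1$ then gives $\E_j|\varphi_j(\lambda)|^s\le\rho'<1$ for some fixed $s$ slightly above $\kappa$. In $\eta$-coordinates, variation of constants shows that $\Phi_j$ differs from $\operatorname{diag}(\varphi_j(\lambda_i))$ by at most $\eta\Lambda_j^\Gamma$. Therefore $\E_j[\Phi_jw_j]_s\le(\rho'+\Gamma\eta^s)[w_j]_s$. The constants here do not depend on $\eta$, so it remains to take $\eta$ small.
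\end{proof}

\section{System Stability}

We can now prove the main theorem. Recall that $\kappa=1/3$ for the law $k^\Delta=\|y\|^2$.

\begin{theorem}[Convergence of the Gain]\label{main}
Assume \textup{(A1)--(A3)} and \eqref{moment}. For every $x_0$ and every $k_0>0$, the system \eqref{plant}, \eqref{law} almost surely satisfies
$$
t_\infty=\infty,\qquad\lim_{t\to\infty}k(t)<\infty,\qquad y\in L^2[0,\infty)_\T .
$$
For independent sampling, \eqref{moment} reads $\max_{\lambda\in\spec G}\E|1-\theta\lambda|^\kappa<1$.
\end{theorem}

\begin{proof}
Take $s$ from Lemma \ref{fast}, and set $\beta:=q\kappa=1-2\kappa$ and $\gamma:=2(s-\kappa)$. Then $\beta<s$, $0<\gamma<1$ and $\beta+2s=1+\gamma$. We use the Lyapunov function
$$
V_j:=\|z_j\|^s+\eps_j^\beta[w_j]_s .
$$
Let $k_*\ge1$ be a large constant. If $k_j$ never reaches $k_*$, the gain is bounded. Otherwise we condition on the first index at which it does and consider only $j$ from that index on.

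By \eqref{sizes},
$$
e^{-\alpha h_j}\le1-c\,\eps_{j+1}\min(L_j,1)\le1-c\,\eps_j\min(L_j,1)+cd_j,
$$
and by \eqref{bz}, $\|z_{j+1}\|\le(e^{-\alpha h_j}+M_j\eps_j^2)\|z_j\|+M_j\eps_j\|w_j\|$. Use subadditivity, the inequality $(1+r)^s\le1+sr$, and Lemma \ref{fast} to get
\begin{equation}\label{slow}
\E_j\|z_{j+1}\|^s\le(1-c\eps_j+\Gamma\eps_j^2+\Gamma\E_jd_j)\|z_j\|^s+\Gamma\eps_j^s[w_j]_s .
\end{equation}
The change of gain in \eqref{bw} is controlled by Young's inequality:
$$
\eps_j^\beta(M_jd_j)^s=(\eps_j^{\gamma-1}d_j)^s\big(M_j^{s/(1-s)}\eps_j^{1+\gamma}\big)^{1-s}
\le\eps_j^{\gamma-1}d_j+M_j\eps_j^{1+\gamma}.
$$
With $b_j:=\E_j(\eps_j^{\gamma-1}d_j)\ge\E_jd_j$, it follows that
\begin{equation}\label{fastdrift}
\eps_j^\beta\,\E_j[w_{j+1}]_s\le(\rho_1+\Gamma\eps_j^s)\eps_j^\beta[w_j]_s+\Gamma(\eps_j^{1+\gamma}+b_j)\|z_j\|^s .
\end{equation}
Add \eqref{slow} and \eqref{fastdrift}, and use $\eps_{j+1}\le\eps_j$. If $k_*$ is large enough,
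\begin{equation}\label{drift}
\E_jV_{j+1}\le(1+\Gamma b_j)V_j-c\big(\eps_j\|z_j\|^s+\eps_j^\beta[w_j]_s\big).
\end{equation}
Because $\eps_j$ is nonincreasing, $\sum\eps_j^{\gamma-1}d_j\le\int_0^1r^{\gamma-1}dr=1/\gamma$. Hence $\sum b_j<\infty$ almost surely, and Theorem \ref{mart}(i) gives
\begin{equation}\label{sums}
\sup_j\|z_j\|<\infty,\qquad\sum\eps_j\|z_j\|^s<\infty,\qquad\sum\eps_j^\beta\|w_j\|^s<\infty .
\end{equation}

So far only the monotonicity of $k$ has been used. The update law, the bound $k^a\le\eps_j^{1-a}k$ on the block, and \eqref{by} yield
$$
\E_j\Big(\frac{k_{j+1}}{k_j}-1\Big)\lesssim(\eps_j^q\|w_j\|)^2+\eps_j^2\|z_j\|^2 .
$$
The right side is summable by \eqref{sums}, since $qs\ge\beta$ and $s<2$. By Theorem \ref{mart}(ii), $\prod k_{j+1}/k_j$ converges. Thus $k$ has a finite limit $k_\infty$ in every case.

Lemma \ref{fast} and Theorem \ref{mart}(ii) give $\sum L_j=\infty$, so $t_\infty\ge\sum L_j/k_\infty=\infty$. Finally, $\int_0^\infty\|y\|^2\Delta t\le k_0^{-a}(k_\infty-k_0)$.
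\end{proof}

Pointwise bounds are a special case.

\begin{corollary}\label{det}
Assume \textup{(A1)} and \textup{(A2)}. Let $\T$ be unbounded above, and suppose there are constants $k'$ and $\bar\theta$ such that
$$
\mu(t)k(t)\le\bar\theta<\min_{\lambda\in\spec G}\frac{2\operatorname{Re}\lambda}{|\lambda|^2}
\qquad\text{whenever }k(t)\ge k'.
$$
Then $k$ has a finite limit and $y\in L^2[0,\infty)_\T$.
\end{corollary}

\begin{proof}
The integral $\int k\,\Delta t$ diverges on the maximal interval of existence. Otherwise that interval would be bounded, and Gronwall's inequality would bound $x$ and $k$ on it. If $k$ stays below $k'$, the result follows. If not, shift the origin so that $k_0\ge k'$, and end each block at the first point where $L_j\ge1$. Then $L_j\le1+\bar\theta$, which gives (A3). For $0\le\theta\le\bar\theta$ and $\lambda\in\spec G$,
$$
|1-\theta\lambda|^2=1-\theta(2\operatorname{Re}\lambda-\theta|\lambda|^2)\le e^{-2c\theta}.
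$$
Hence $|\varphi_j(\lambda)|\le e^{-cL_j}\le e^{-c}$, and Theorem \ref{main} applies.
\end{proof}

Testing on an eigenvector shows that $2\operatorname{Re}\lambda\ge\lambda_{\min}(G+G^T)$ and $|\lambda|^2\le\lambda_{\max}(G^TG)$. The corollary therefore contains \cite[Theorem 5.3]{GDD}. It also covers the period $1/(k\log k)$ of \cite{IT}.

We turn to the converse. For a nonzero complex row vector $\ell$ with $\ell G=\lambda\ell$, define
$$
\mathcal N:=\{z\in\R^{n-m}:\ell A_{12}A_{22}^iz=0\text{ for all }i\ge0\},\qquad
\mathcal Z:=\mathcal N+\im A_{21}.
$$
If $n>2m$ and $\mathcal N=\{0\}$, then $\mathcal Z$ is a proper subspace. This is so for every observable single-input, single-output (SISO) plant of order at least three. For any given $G$, $\ell$ and $n>2m$, it is so for an open dense set of plants.

\begin{theorem}[Finite Escape]\label{escape}
Assume \textup{(A1)}, \textup{(A2)} and independent sampling with $\theta$ nonconstant. Suppose that $\E|1-\theta\lambda|^\kappa>1$ for some $\lambda\in\spec G$, and fix $x_0$ with $z_0\notin\mathcal Z$ for a corresponding $\ell$. There are $\delta,\Gamma>0$ such that, for all large $k_0$, with probability at least $1-\Gamma k_0^{-\delta}$,
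$$
t_\infty\le\Gamma k_0^{-\delta},\qquad k_j\to\infty,\qquad\sup_j\|y_j\|=\infty .
$$
\end{theorem}

\begin{proof}
Choose $s\in(0,\kappa)$ with $\E|1-\theta\lambda|^s>1$. Choose $p\in(\kappa,\frac12)$ such that $\rho_i:=\E|1-\theta\lambda_i|^p\ne1$ for every eigenvalue $\lambda_i$ of $G$. This is possible because $\rho_i$ is strictly convex in $p$ unless $|1-\theta\lambda_i|\in\{0,1\}$ almost surely. In that case $\rho_i<1$, since only one positive value of $\theta$ gives $|1-\theta\lambda_i|=1$. Set
$$
\nu:=\min\Big\{1-\frac s\kappa,\ \frac p\kappa-1,\ \frac sp-2s,\ \frac{2s}5\Big\}>0,
\qquad\delta:=\frac{6^{-n}\nu}{100}.
$$
Let $\Pi$ be the orthogonal projection onto $\mathcal Z^\perp$, and let
$$
\Omega:=\{(x,k):\|y\|\le k^{q+\delta},\ \|z\|\le k^{10\delta},\ \|\Pi z\|\ge k^{-\delta}\}.
$$

\emph{Claim.} If the process starts in $\Omega$ with a large gain $K$, then with probability at least $1-\Gamma K^{-\delta}$ it reaches a point of $\Omega$ with gain at least $2K$ within time $K^{-\delta}$.

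The claim implies the theorem. Indeed, $(x_0,k_0)\in\Omega$ for large $k_0$. By the strong Markov property the claim can be applied repeatedly, and both the failure probabilities and the durations sum to at most $\Gamma\sum_i(2^ik_0)^{-\delta}$. If $y_j$ were bounded, $k_{j+1}/k_j-1$ would be $O(h_j)$ and $k$ would be bounded.

To prove the claim, put $r_j:=\eps_j^q\|y_j\|$, so that $k_{j+1}=k_j(1+\theta_jr_j^2)$. Let $N:=\lfloor K^{1-20\delta}\rfloor$ and $Z:=(2K)^{10\delta}$. Let $J$ be the first index $j$ at which
$$
j=N,\quad\text{or}\quad k_j\ge2K,\quad\text{or}\quad r_j>K^\delta,\quad\text{or}\quad\|z_j\|>Z .
$$
We may use a single $M_j=\Gamma(1+\theta_j)^\Gamma e^{\Gamma\theta_j/K}\ge\theta_j$ in all the estimates that follow. Its moment of order $1/\delta$ is bounded for large $K$, so $\E\max_{j<N}M_j\lesssim K^\delta$.

\emph{Step 1: one sampling step.} Let $j<J$ and $R_j:=\eps_j\|w_j\|+K^{-12/5}$. By \eqref{by},
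\begin{equation}\label{crude}
\|w_{j+1}\|\le M_jK^{q+\delta},\qquad\|z(t)\|\le M_jK^{10\delta}\quad(t_j\le t\le t_{j+1}).
\end{equation}
Also $d_j\le\eps_j\theta_jr_j^2\le\theta_jK^\delta\eps_j^{3/2}\|y_j\|$. Since $21\delta\le1/10$, this gives
\begin{equation}\label{dz}
d_j\|z_{j+1}\|\le M_jR_j .
\end{equation}
We have $x_{j+1}=x_j+h_j\expc(h_jA)\xi$, where
$$
\xi=(A_{11}y_j-k_jGw_j,\ A_{21}y_j+A_{22}z_j).
$$
Replacing $\expc(h_jA)$ by $I+\frac12h_jA$ changes $x_{j+1}$ by at most $M_j(\eps_j^2\|w_j\|+\eps_j^3\|z_j\|)$. Substitute $y_j=w_j+\eps_jDz_j$ and $w_{j+1}=y_{j+1}-\eps_jDz_{j+1}+d_jDz_{j+1}$. With $A_0:=A_{11}D-DA_{22}$, we obtain
\begin{align}
z_{j+1}&=z_j+h_jA_{22}z_j+g_j,\label{zstep}\\
w_{j+1}&=(I-\theta_jG)w_j+\eps_j^2\big(\theta_jA_0+\tfrac12\theta_j^2A_{12}A_{22}\big)z_j+f_j,\label{wstep}
\end{align}
where $\|g_j\|\le M_j(\eps_j\|w_j\|+\eps_j^2\|z_j\|)$ and $\|f_j\|\le M_jR_j$.

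\emph{Step 2: the total size of the bursts.} In $\eta$-coordinates, \eqref{wstep} gives, for $j<J$,
$$
\Big|\E_j|w_{j+1}^{(i)}|^p-\rho_i|w_j^{(i)}|^p\Big|
\le(\Gamma\eta^p+\Gamma_\eta K^{-p})[w_j]_p+\Gamma_\eta K^{-2p+10\delta},
$$
where $\Gamma$ does not depend on $\eta$. Sum the increments of $|w_j^{(i)}|^p$ over $j<J$ and take expectations. This bounds $|\rho_i-1|\,\E\sum_{j<J}|w_j^{(i)}|^p$ by the two boundary terms plus the summed errors. By \eqref{crude}, the boundary terms are $\lesssim K^{qp+2\delta}$. Now add over $i$, and take $\eta$ small and then $K$ large to absorb the terms in $[w_j]_p$. Since $1-2p+10\delta\le qp$, we get $\E\sum_{j<J}\|w_j\|^p\lesssim K^{qp+2\delta}$. Consequently,
\begin{equation}\label{bursts}
\E\sum_{j<J}(\eps_j\|w_j\|)^p\lesssim K^{2\delta},\qquad
\E\sum_{j<J}(\eps_j\|w_j\|)^s\lesssim K^{1-s/p+2\delta},
\end{equation}
the second by H\"older's inequality.

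\emph{Step 3: the forcing is small before $J$.} Put $F:=\frac12\ell A_{12}A_{22}$ and
$$
\zeta_j:=\begin{bmatrix}\ell w_j-\lambda^{-1}\eps_j^2\ell A_0z_j\\ \eps_j^2Fz_j\end{bmatrix},\qquad
S(\theta):=\begin{bmatrix}1-\theta\lambda&\theta^2\\0&1\end{bmatrix}.
$$
By \eqref{dz} and \eqref{zstep}, $\|\eps_{j+1}^2z_{j+1}-\eps_j^2z_j\|\le M_jR_j$. Thus \eqref{wstep} gives $\|\zeta_{j+1}-S(\theta_j)\zeta_j\|\le M_jR_j$. The function $W$ of Lemma \ref{W} in the Appendix therefore satisfies
$$
\E_jW(\zeta_{j+1})\ge W(\zeta_j)+\|\zeta_j\|^s-\Gamma R_j^s,\qquad j<J .
$$
Summing, and using \eqref{crude} and \eqref{bursts}, we find
$$
\E\sum_{j<J}\|\zeta_j\|^s\lesssim K^{qs+2\delta}+K^{1-s/p+2\delta}+K^{1-12s/5}
\lesssim K^{1-2s-\nu+2\delta}.
$$
For $j<J$ we have $|Fz_j|\lesssim K^{10\delta}|Fz_j|^s\lesssim K^{10\delta+2s}\|\zeta_j\|^s$ and $\E_jh_j\lesssim1/K$. Hence
\begin{equation}\label{forcing}
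\E\sum_{j<J}h_j|Fz_j|\lesssim K^{-\nu+12\delta}.
\end{equation}

\emph{Step 4: the gain doubles.} By \eqref{bursts}, \eqref{forcing}, and the inequalities of Markov and Chebyshev, all of the following hold with probability at least $1-\Gamma K^{-\delta}$:
\begin{gather*}
\max_{j<N}M_j\le K^{\delta/5},\qquad \tfrac12N\E\theta\le\sum_{j<N}\theta_j\le2N\E\theta,\\
\sum_{j<J}(\eps_j\|w_j\|)^p\le K^{3\delta},\qquad\sum_{j<J}h_j|Fz_j|\le K^{-\nu/2}.
\end{gather*}
We work on this event, on which $t_J\lesssim K^{-20\delta}$, and exclude three of the four reasons for stopping.

First, $\|y_{j+1}\|\le\|y_j\|+\theta_jM_j(\|y_j\|+\eps_j\|z_j\|)$. As $q\ge\frac12$, for $j<J$ we get
$$
r_{j+1}\le\frac{r_j+\theta_jM_j(r_j+1)}{(1+\theta_jr_j^2)^{1/2}} .
$$
If $r_j\ge3M_j^2$, then $r_{j+1}\le r_j$, because $(1+2\theta_jM_j)^2\le1+8\theta_jM_j^3$. Otherwise $r_{j+1}\le7M_j^4\le K^\delta$. So $r_J\le K^\delta$.

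Second, $\eps_j\|w_j\|\lesssim K^\delta$ for $j<J$, and $0<\frac12-p<\frac16$. Therefore
$$
\sum_{j<J}\|g_j\|^{1/2}\lesssim K^{\delta/10}\big(K^{3\delta+\delta/6}+NK^{-1+5\delta}\big).
$$
For large $K$ the left side is at most $K^{4\delta}$, so $\sum_{j<J}\|g_j\|\le K^{8\delta}$. By \eqref{zstep},
$$
\|z_J\|\le K^{10\delta}+\Gamma K^{-10\delta}+K^{8\delta}\le Z .
$$

Third, $\Pi A_{21}=0$, so $\Pi\dot z=\Pi A_{22}z$. By \eqref{crude}, for $j\le J$,
$$
\dist(z_j,\mathcal N)\ge\|\Pi z_j\|\ge K^{-\delta}-K^{-9\delta}\ge(2K)^{-\delta}.
$$
Since $A_{22}$ is invertible, $\mathcal N$ is also the unobservable subspace of $(F,A_{22})$. Lemma \ref{kicks}, applied to $z_j/Z$ with $\eta=K^{-\nu/2}$, gives
$$
(2K)^{-\delta}t_J\le\sum_{j<J}h_j\dist(z_j,\mathcal N)\lesssim ZK^{-50\delta}.
$$
Thus $t_J\lesssim K^{-39\delta}$. But $J=N$ would imply $t_J\ge N\E\theta/(4K)\ge cK^{-20\delta}$, so $J<N$.

The only remaining possibility is $k_J\ge2K$. The three bounds just proved then show that $(x_J,k_J)\in\Omega$, which proves the claim.
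\end{proof}

Our last theorem concerns the question left open in \cite{GDD}. Let $\omega$ be the largest value of $|\operatorname{Im}\lambda|$ over the eigenvalues of $A$ with $\operatorname{Re}\lambda\ge0$. We put $\omega=0$ if there are none, and $\pi/0=\infty$.

\begin{theorem}[Convergence of the State]\label{state}
Assume \textup{(A1)}. Suppose that $\T$ is unbounded above and that the gain in \eqref{law} is bounded. Then $x\in L^2[0,\infty)$, and $x(t)\to0$ as $t\to\infty$ through all real values, in each of these cases:
\begin{enumerate}
\item[\textup{(i)}] $\limsup_{t\to\infty}\mu(t)<\pi/\omega$;
\item[\textup{(ii)}] almost surely, for independent sampling in which $\theta$ has no atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
Boundedness of $k$ shows that $t\mapsto y(\underline t)$ and $u$ belong to $L^2[0,\infty)$. It suffices to prove $x\in L^2$, since then $\dot x\in L^2$ and $x\to0$. Note that $(C,A)$ is detectable by (A1).

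(i) Split $x=x_-+x_+$ along the spectral subspaces $X_-$ and $X_+$ of $A$ for $\operatorname{Re}\lambda<0$ and $\operatorname{Re}\lambda\ge0$. Then $x_-,\dot x_-\in L^2$. Since $\mu$ is bounded, $x_-(\underline t)$ is square integrable, and hence so is $Cx_+(\underline t)$.

Choose $\limsup\mu<l<l'<\pi/\omega$. For a unit vector $\xi\in X_+$, detectability gives $Ce^{tA}\xi\not\equiv0$. By Lemma \ref{zeros} and compactness of the unit sphere, there are $\tau,c>0$ such that each such $\xi$ satisfies $\|Ce^{tA}\xi\|\ge c$ on some interval $[b,b+l']\subset[0,\tau]$. For large $t$ and $r\in[t+b+l,t+b+l']$, we have $\underline r-t\in[b,b+l']$. Take $\xi$ parallel to $x_+(t)$. Variation of constants then gives
$$
\|x_+(t)\|^2\lesssim\int_t^{t+\tau}\big(\|Cx_+(\underline r)\|^2+\|u(r)\|^2\big)\,dr .
$$
Integration in $t$ shows that $x_+\in L^2$.

(ii) The unobservable part of the state is a stable system driven by $u$ and the observable part. We may therefore assume that $(C,A)$ is observable. Fix an integer $K$ and work on the event $\{\sup k\le K\}$. There $\sum\theta_j\|y_j\|^2<\infty$. Theorem \ref{mart}(ii), applied to $\min(\theta_j,1)\min(\|y_j\|^2,1)$, gives $\sum\|y_j\|^2<\infty$.

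Choose $b$ with $\mathbb P(\theta\le b)>0$. If $\theta_j\le b$, then $\|y_{j+1}-Ce^{\theta_jA/k_j}x_j\|\lesssim\|y_j\|$. So the variables
$$
X_j:=\mathbf 1_{\{\theta_j\le b\}}\min\big(1,\|Ce^{\theta_jA/k_j}x_j\|^2\big)
$$
are summable. The function $\E\big[\mathbf 1_{\{\theta\le b\}}\min(1,\|Ce^{\theta A/k}\xi\|^2)\big]$ is continuous on the compact set $k\in[k_0,K]$, $\|\xi\|=1$. It is positive there, because $\theta$ has no atoms and $Ce^{tA}\xi$ has isolated zeros. Thus $\E_jX_j\ge c\min(1,\|x_j\|^2)$, and Theorem \ref{mart}(ii) gives $\sum\|x_j\|^2<\infty$.

Between samples, solve for the modes with $\operatorname{Re}\lambda\le0$ forward from $t_j$, and for the others backward from $t_{j+1}$. This yields
$$
\int_{t_j}^{t_{j+1}}\|x\|^2dt\lesssim(1+\theta_j)^{2n+1}\|x_j\|^2+\|x_{j+1}\|^2 .
$$
The right side is summable by one more use of Theorem \ref{mart}(ii).
\end{proof}

Without an extra condition, the answer to the question in \cite{GDD} is negative.

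\begin{example}\label{counter}
Take $a=0$, $k_0=1/4$ and the minimum-phase plant
$$
\dot y=3y-5z+u,\qquad\dot z=y-z .
$$
Here $CB=1$ and $\spec A=\{1\pm i\}$. A sample at the state $(0,\zeta)$ gives $u=0$, after which
$$
y=-5\zeta e^t\sin t,\qquad z=\zeta e^t(\cos t-2\sin t).
$$
Let $\zeta>0$ be large, and take the next sample at the last $t<\pi$ with $y=-1$. There $z\le-20\zeta$, and the new input is positive. For the next half unit of time, as long as $-1\le y\le0$, we have $z\le-10\zeta$ and $\dot y\ge\zeta$. So $y$ reaches zero within time $1/\zeta$, and we sample again at that moment. The state is now $(0,\zeta')$ with $|\zeta'|\ge10\zeta$, and the gain has risen by at most $1/\zeta$.

Repeat the construction, reversing signs as needed. If the first $\zeta$ is large, the resulting time scale is unbounded above, with $k\le1/2$ and $\mu<\pi$ throughout. Thus $\mu k<\pi/2$ and \eqref{old} holds. Nevertheless $|y|=1$ at every second point of $\T$, and the state is unbounded. Since $\omega=1$, the strict inequality in Theorem \ref{state}(i) cannot be relaxed.
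\end{example}

\section{Discussion}

The exponent has a simple informal explanation. The zero dynamics force $w$ at size $k^{-2}$, and the gain doubles when the output reaches size $k^q$. A burst must therefore amplify by $k^{2+q}$. If $\E|1-\theta\lambda|^s=1$ with $s>0$, such bursts occur about once in $k^{(2+q)s}$ steps, while the zero dynamics need about $k$ steps to decay. The two counts agree at $s=\kappa$.

We illustrate the results for SISO plants with $CB=1$, where \eqref{old} requires $\mu k<2$. Statements about escape refer to observable plants of order at least three, under the conditions of Theorem \ref{escape}.

For a first example, suppose that a network blocks one step in ten, independently. Let $\theta=1$ normally and $\theta=\Theta>1$ during a block. Then $\E|1-\theta|^\kappa=(\Theta-1)^\kappa/10$. For $a=0$, the gain converges if $\Theta<1001$ and can escape if $\Theta>1001$. A mean-square condition would allow only $\Theta<1+\sqrt{10}$. The logarithmic condition $\E\log|1-\theta|<0$ would wrongly allow every $\Theta$. For $a=1$ the threshold falls to $1+10^{5/2}\approx317$. Between these two thresholds, \eqref{drift} with $\kappa=1/3$ and $d_j=0$ shows that every sufficiently large \emph{constant} gain gives $x_j\to0$ almost surely. In that range the escape is caused by the adaptation itself.

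For a second example, let $a=0$ and let $\theta$ be exponentially distributed, so that samples arrive at a Poisson rate proportional to the gain. Numerically, $\E|1-\theta|^{1/3}$ crosses one at $\E\theta\approx2.08$. Below the threshold, Theorems \ref{main} and \ref{state} give $x(t)\to0$ almost surely, although $\mu k$ is unbounded.

Theorem \ref{main} also applies to mixed time scales like the one simulated in \cite{GDD}. Let each block consist of continuous control until $\int k\,dt=\tau$, followed by a gap $\theta_j/k$, with the $\theta_j$ as in independent sampling. Condition \eqref{moment} becomes $\E|1-\theta|^\kappa<e^{\kappa\tau}$. Any gap distribution with an exponential moment is therefore tolerated once $\tau$ is large enough.

\section{Conclusions}

Under the tail bound (A3), the pointwise restriction on the graininess in high-gain adaptive control can be replaced by a fractional moment condition. The order of the moment is $1/3$ for the usual update law. For independent, nonconstant sampling steps the threshold is sharp for generic plants with $n>2m$, including all observable SISO plants of order at least three in the class (A1), (A2). We have not decided the case in which the largest moment equals one, and the converse says nothing about plants with $\mathcal Z=\R^{n-m}$. A convergent gain does not by itself force the output to zero, but it forces the whole state to zero under either condition of Theorem \ref{state}.

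\section{Appendix}

We prove the three auxiliary lemmas used in Section 5.

\begin{lemma}\label{W}
Let $\theta>0$ be nonconstant with finite second moment. Let $0<s<1$, and suppose $\rho:=\E|1-\theta\lambda|^s>1$. With $S(\theta)$ as in the proof of Theorem \ref{escape}, there is a function $W:\mathbb C^2\to[0,\infty)$ with $W(0)=0$ and
$$
|W(\zeta)-W(\zeta')|\le\Gamma\|\zeta-\zeta'\|^s,\qquad
\E W(S(\theta)\zeta)\ge W(\zeta)+\|\zeta\|^s .
$$
\end{lemma}

\begin{proof}
For $\zeta=(v_0,b)$ write $S(\theta_i)\cdots S(\theta_1)\zeta=(v_i,b)$. Define $v_i'$ by replacing $\theta_1,\theta_2$ with independent copies. Then $v_i-v_i'=(v_2-v_2')\prod_{l=3}^i(1-\theta_l\lambda)$, so
$$
2\E|v_i|^s\ge\rho^{i-2}\,\E|v_2-v_2'|^s,\qquad i\ge2 .
$$

Suppose the last expectation vanishes. Take distinct positive points $\tau,\tau'$ in the support of $\theta$. Then $v_2$ is constant for $(\theta_1,\theta_2)\in\{\tau,\tau'\}^2$. One of $1-\tau\lambda$ and $1-\tau'\lambda$ is nonzero, so $v_1$ is constant as well. These two facts give $\lambda v_0=(\tau+\tau')b=\lambda v_1$. But $v_1=v_0$ means $\lambda v_0=\tau b$. Hence $b=0$ and $v_0=0$.

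By continuity and homogeneity, $\E|v_2-v_2'|^s\ge c\|\zeta\|^s$. So there is an $i_0$ with $\E|v_{i_0}|^s\ge2\|\zeta\|^s$ for all $\zeta$. The function
$$
W(\zeta):=\sum_{i=0}^{i_0-1}\E\|S(\theta_i)\cdots S(\theta_1)\zeta\|^s
$$
has the required properties, by subadditivity and telescoping.
\end{proof}

\begin{lemma}\label{kicks}
Let $H$ be a real square matrix of size at most $n$, let $F$ be a complex row vector, and let $\mathcal N$ be the space of real $z$ with $FH^iz=0$ for all $i\ge0$. Let $0<\eta\le1$. Suppose that $z_{j+1}=z_j+h_jHz_j+g_j$ for $0\le j<J$, where all $z_j$ are real with $\|z_j\|\le1$, $0\le h_j\le\eta$, and
$$
\sum h_j\le1,\qquad\sum\|g_j\|^{1/2}\le1,\qquad\sum h_j|Fz_j|\le\eta .
$$
Then $\sum h_j\dist(z_j,\mathcal N)\le\Gamma\eta^{6^{-n}}$, where $\Gamma$ depends only on $F$ and $H$.
\end{lemma}

\begin{proof}
We may assume $\eta$ is small. Let $f$ be the real or imaginary part of $F$, and put $a_j=fz_j$ and $b_j=fHz_j$. Let $\psi$ be truncation to $[-\tau,\tau]$, where $\tau=\eta^{2/3}$. Then
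$$
|\psi(a_{j+1})-\psi(a_j+h_jb_j)|\le\min(2\tau,|fg_j|)\lesssim\tau^{1/2}\|g_j\|^{1/2}.
$$
The quantity $\psi(a_j+h_jb_j)-\psi(a_j)-h_jb_j$ vanishes when $|a_j|\le\tau/2$, and it is always $O(h_j)$. It is therefore $O(h_j|a_j|/\tau)$. Multiplying by $b_j$ and summing gives
$$
\sum h_jb_j^2\le\sum b_j\big(\psi(a_{j+1})-\psi(a_j)\big)+\Gamma(\tau^{1/2}+\eta/\tau).
$$
The sequence $b_j$ is bounded by a constant, and so is its total variation. Summation by parts shows that the sum on the right is $O(\tau)$. Hence $\sum h_jb_j^2\lesssim\eta^{1/3}$, and the Cauchy--Schwarz inequality gives $\sum h_j|FHz_j|\lesssim\eta^{1/6}$. Iterate this, and use $\dist(z,\mathcal N)\lesssim\sum_{i<n}|FH^iz|$.
\end{proof}

The last lemma also follows from zero counts used in observability theory \cite{Wang}. We give a short proof by Wirtinger's inequality, a device familiar from irregular sampling \cite{Gro}.

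\begin{lemma}\label{zeros}
Let $f\not\equiv0$ be a vector-valued exponential polynomial whose exponents have imaginary parts in $[-\omega,\omega]$. If $0<l<\pi/\omega$, then some closed interval of length $l$ in $[0,\infty)$ contains no zero of $f$.
\end{lemma}

\begin{proof}
Divide $f$ by its dominant factor $t^ie^{bt}$, with $b$ real, to obtain $\tilde f$. Then $\tilde f-g\to0$ and $\tilde f'-g'\to0$ for a nonzero trigonometric polynomial $g$ with frequencies in $[-\omega,\omega]$. If the lemma fails, consecutive zeros of $\tilde f$ are at most $l$ apart. Between them Wirtinger's inequality gives $\int\|\tilde f\|^2\le(l/\pi)^2\int\|\tilde f'\|^2$. Taking long-time means, denoted by $\langle\cdot\rangle$, we obtain
$$
0<\langle\|g\|^2\rangle\le(l/\pi)^2\langle\|g'\|^2\rangle\le(l\omega/\pi)^2\langle\|g\|^2\rangle,
$$
which is impossible.
\end{proof}

\end{document}
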